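# A short proof of Zarantonello's characterization of projectors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zarantonello characterized the projectors on nonempty closed convex sets of a real reflexive Banach space as the subdifferential operators that satisfy
$$Px^*=\partial\left[\langle x^*,Px^*\rangle-\tfrac12\|Px^*\|^2\right].$$
We prove this theorem by showing that two convex functions have the same conjugate. No smoothness or strict convexity of the norm is assumed. His criterion for a sum of projectors to be a projector follows, as do the conical forms of both results.

## EXPLANATION

Put $Q(x)=\frac12\|x\|^2$. A subdifferential operator from the dual of a reflexive space into the space sends each functional $x^*$ to the minimizers of $g-x^*$, where $g$ is a fixed convex function. It is the projector on $K$ when $g$ equals $Q$ on $K$ and $+\infty$ elsewhere.

Zarantonello's equation says only that $g=Q$ at the points where $g$ has a subgradient. The difficulty is to extend this equality to all points where $g$ is finite. To do so we compare $2g+Q$ with $g+2Q$. Whatever functional is subtracted from them, both attain their minima at points where $g$ has a subgradient, and at such points they agree. They therefore have the same conjugate, so they are equal, and cancellation finishes the proof.

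---

Zarantonello [7] introduced projectors in reflexive Banach spaces with a view to extending his nonlinear spectral theory in Hilbert space [6]. We take as the main theorem of [7] its Theorem 4, which recognizes a projector without reference to the set projected on. His results on sums of projectors, and through them his theory of orthogonal cones, rest on it.

His proof runs through the theory of maximal monotone operators. It shows that the operator is locally bounded, that its domain is closed, and that the domain has no nonzero normals and so is the whole space. It then invokes the convexity of the closure of the range of a maximal monotone operator.

The closest later work known to us is that of Bauschke, Bui and Wang [1, Theorems 3.1 and 3.2], who treat Hilbert space by conjugation. They identify the conjugate function on the range of the operator, and our first step is the same as theirs. They continue with the Brøndsted–Rockafellar approximation theorem [2] and two limit arguments. They also use maximal monotonicity and the convexity of the closed range.

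In the proof below, the identity $2g+Q=g+2Q$ replaces both the monotone operator theory and the approximation. No result of [7] or [1] is used.

## §1. Projectors and their sums

Let $X$ be a real reflexive Banach space with dual $X^*$. We write $\Gamma(X)$ for the class of proper, lower semicontinuous (l.s.c.), convex functions $h:X\to(-\infty,+\infty]$, and $\operatorname{dom}h$ for the set where $h$ is finite. The conjugate and the subdifferential of $h$ are
$$h^*(x^*)=\sup_{x\in X}\,[\langle x^*,x\rangle-h(x)],$$
$$\partial h(x)=\{x^*\mid h(y)\ge h(x)+\langle x^*,y-x\rangle\ \text{ for all } y\in X\}.$$
The same notation applies with $X$ and $X^*$ interchanged. The indicator $\psi_K$ is $0$ on $K$ and $+\infty$ elsewhere, $R(P)$ is the range of a multivalued mapping $P$, and $Q(x)=\frac12\|x\|^2$.

We use three textbook facts [3, Chapters I and II]. Each is already used in [7] for the definition and first properties of projectors.

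**(A) Biconjugation.** If $h\in\Gamma(X)$, then $h^*\in\Gamma(X^*)$ and $h^{**}=h$. The same holds with the spaces interchanged. Hence, by the definitions,
$$x\in\partial h^*(x^*)\iff h(x)+h^*(x^*)=\langle x^*,x\rangle\iff x^*\in\partial h(x)\iff x\text{ minimizes }h-x^*.\tag{1}$$

**(B) Sum rule.** If $h$ is proper, l.s.c. and convex, and $k$ is finite, continuous and convex on the same Banach space, then $\partial(h+k)=\partial h+\partial k$.

**(C) Existence of minima.** If $h\in\Gamma(X)$ and $x^*\in X^*$, then $h+Q-x^*$ attains its minimum. Indeed, $h$ has a continuous affine minorant, so the sublevel sets of $h+Q-x^*$ are bounded. They are also closed and convex, hence weakly compact.

**Definition** ([7]). The *projector* on a nonempty closed convex set $K\subset X$ is the mapping $P_K:X^*\to2^X$ whose value at $x^*$ is the set of minimizers of $Q+\psi_K-x^*$.

By (C), $P_Kx^*$ is never empty. Moreover $R(P_K)=K$, since any $x\in K$ minimizes $Q-x^*$ over all of $X$ when $x^*$ is a subgradient of the continuous function $Q$ at $x$.

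**Theorem 1** ([7, Theorem 4]). *A mapping $P:X^*\to2^X$ is a projector if and only if there is an $f\in\Gamma(X^*)$ such that*
$$P=\partial f,\qquad f(x^*)=\langle x^*,x\rangle-Q(x)\quad\text{whenever }x\in Px^*.\tag{2}$$
*In that case $P=P_K$ with $K=\operatorname{dom}f^*$.*

Condition (2) is the equation of the abstract written out. In [7] it is also stipulated that $f(x^*)=+\infty$ when $Px^*$ is empty. This is vacuous for a projector, and our proof of sufficiency does not need it.

*Proof.* If $P=P_K$, then (1) with $h=Q+\psi_K$ gives (2) with $f=h^*$.

Conversely, assume (2), and put $g=f^*$ and $S=R(P)$. By (A), $Px^*$ is the set of minimizers of $g-x^*$, and $S=\{x\mid\partial g(x)\ne\emptyset\}$. For $x\in Px^*$, (1) and (2) give
$$g(x)=\langle x^*,x\rangle-f(x^*)=Q(x).$$
Thus $g=Q$ on $S$.

Let $h$ be either of the functions $2g+Q$ and $g+2Q$, and let $x^*\in X^*$. By (C), $h-x^*$ has a minimizer $x$. Then $\partial h(x)\neq\emptyset$, so $\partial g(x)\ne\emptyset$ by (B); that is, $x\in S$. Since $h=3Q$ on $S$,
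$$h^*(x^*)=\max_{y\in S}\,[\langle x^*,y\rangle-3Q(y)].$$
The right side is the same for both choices of $h$. By (A),
$$2g+Q=g+2Q\quad\text{on }X.$$

Cancelling, we obtain $g=Q$ on the nonempty convex set $K=\operatorname{dom}g$. This set is closed, because it equals $\{x\mid g(x)-Q(x)\le0\}$ and $g-Q$ is l.s.c. Hence $g=Q+\psi_K$ and $P=P_K$. Q.E.D.

The formula $K=\operatorname{dom}f^*$ also removes the density argument by which [7] finds the range of a sum of projectors.

**Theorem 2** ([7, last theorem of §1]). *Let $K_1,\dots,K_n$ be nonempty closed convex subsets of $X$. Then $P=\sum_iP_{K_i}$ is a projector if and only if there is a constant $c$ such that*
$$\sum_i\|x_i\|^2-\Big\|\sum_ix_i\Big\|^2=c\quad\text{for all }x^*\in X^*\text{ and all }x_i\in P_{K_i}x^*.\tag{3}$$
*In that case $K_1+\dots+K_n$ is closed and $P$ is the projector on it.*

*Proof.* Put $f_i=(Q+\psi_{K_i})^*$ and $F=\sum_if_i$. For $z_i\in K_i$ we have
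$$\langle x^*,z_i\rangle-Q(z_i)\le f_i(x^*)\le\tfrac12\|x^*\|^2.\tag{4}$$
So the convex functions $f_i$ are finite and locally bounded, hence continuous, and (B) gives $P=\partial F$. If $x_i\in P_{K_i}x^*$, then $f_i(x^*)=\langle x^*,x_i\rangle-Q(x_i)$. With $x=\sum_ix_i$ it follows that
$$\langle x^*,x\rangle-Q(x)-F(x^*)=\sum_iQ(x_i)-Q(x).\tag{5}$$

If (3) holds, then (5) shows that $f=F+c/2$ satisfies (2). Thus $P=P_K$ with $K=\operatorname{dom}f^*$. Clearly $K=R(P)\subset\sum_iK_i$. Adding the left inequalities in (4) gives
$$f^*\Big(\sum_iz_i\Big)\le\sum_iQ(z_i)-\frac c2<\infty\qquad(z_i\in K_i).$$
Therefore $K=\sum_iK_i$.

Conversely, let $P$ be a projector and take $f$ as in (2). It is finite because $P$ has nonempty values. Fix $x^*$ and choose $x(t)\in P(tx^*)$ for each real $t$. Then $\langle x^*,x(t)\rangle$ is a subgradient at $t$ of both $t\mapsto f(tx^*)$ and $t\mapsto F(tx^*)$. A finite convex function on the line is an indefinite integral of any selection of its subgradients [5, §24]. Hence
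$$f(x^*)-f(0)=\int_0^1\langle x^*,x(t)\rangle\,dt=F(x^*)-F(0).$$
The left side of (5), which equals $f(x^*)-F(x^*)$, is therefore constant. This is (3). Q.E.D.

## §2. The conical case

A projector $P_C$ is *conical* if $C$ is a closed convex cone with vertex $0$. A mapping $P$ is *positively homogeneous* if $P(tx^*)=tPx^*$ for all $t>0$. Rescaling the variable in the definition shows that conical projectors are positively homogeneous. Conversely, a positively homogeneous projector is conical, because $K=R(P_K)$.

**Theorem 3** ([7, Theorem 10]). *A positively homogeneous mapping $P:X^*\to2^X$ is a conical projector if and only if there is an $f\in\Gamma(X^*)$ such that*
$$P=\partial f,\qquad f(x^*)=Q(x)\quad\text{whenever }x\in Px^*.\tag{6}$$

*Proof.* Conditions (2) and (6) coincide as soon as
$$\langle x^*,x\rangle=2Q(x)\quad\text{whenever }x\in Px^*.\tag{7}$$
By Theorem 1 it therefore suffices to verify (7) under each of the two hypotheses. Let $x\in Px^*$.

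If $P$ is a conical projector, then by definition $t^2Q(x)-t\langle x^*,x\rangle$ is minimized over $t>0$ at $t=1$. If (6) holds the same is true, because $tx\in P(tx^*)$ and hence
$$(t^2-1)Q(x)=f(tx^*)-f(x^*)\ge(t-1)\langle x^*,x\rangle.$$
In both cases differentiation at $t=1$ gives (7). Q.E.D.

**Theorem 4** ([7, Theorem 11]). *A finite sum $\sum_iP_{C_i}$ of conical projectors is a conical projector if and only if*
$$\Big\|\sum_ix_i\Big\|^2=\sum_i\|x_i\|^2\quad\text{for all }x^*\in X^*\text{ and all }x_i\in P_{C_i}x^*.$$
*It is then the projector on $\sum_iC_i$.*

*Proof.* As in [7], apply Theorem 2 and evaluate the constant at $x^*=0$, where $P_{C_i}0=\{0\}$. Q.E.D.

## §3. Concluding comments

The passage from $g=Q$ on $S$ to $g=Q$ on $\operatorname{dom}g$ could also be made by quoting [2]. That theorem provides, for each $z\in\operatorname{dom}g$, points $z_n\in S$ with $z_n\to z$ and $g(z_n)\to g(z)$. Quoting it, however, moves the work into the construction of those points. The usual constructions need either a variational principle or, in reflexive spaces, the sum rule and existence of minima followed by a penalty estimate and a passage to the limit. The proof of Theorem 1 constructs no such points.

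Adding $Q$ to secure a minimizer and then applying the sum rule is a classical device, associated with Moreau's proximal mappings [4]. The theorems above are Zarantonello's, and the reduction of Theorems 2–4 to Theorem 1 follows his plan. Our contribution is the comparison of $2g+Q$ with $g+2Q$, which we have not found in the literature. The questions on the ordering of projectors raised in [7, §3] are not addressed here.

## REFERENCES

1. H. H. Bauschke, M. N. Bui and X. Wang, *On sums and convex combinations of projectors onto convex sets*, J. Approx. Theory 242 (2019), 31–57; arXiv:1802.02287.
2. A. Brøndsted and R. T. Rockafellar, *On the subdifferentiability of convex functions*, Proc. Amer. Math. Soc. 16 (1965), 605–611.
3. I. Ekeland and R. Temam, *Convex Analysis and Variational Problems*, North-Holland, Amsterdam, 1976.
4. J.-J. Moreau, *Proximité et dualité dans un espace hilbertien*, Bull. Soc. Math. France 93 (1965), 273–299.
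5. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
6. E. H. Zarantonello, *Projections on convex sets in Hilbert space and spectral theory*, in Contributions to Nonlinear Functional Analysis, Academic Press, New York, 1971, 237–424.
7. E. H. Zarantonello, *Projectors on convex sets in reflexive Banach spaces*, Technical Summary Report 1768, Mathematics Research Center, University of Wisconsin–Madison, 1977.
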